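\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\gl}{\mathfrak{gl}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Sharp lower bounds for the holonomic gradient method for the Bingham distribution when the path is free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
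For a Bingham distribution with $p$ distinct parameter values, the holonomic gradient method of Sei and Kume follows the normalising constant along a path with $p+1$ state variables, time included. We prove that no exact differential scheme uses fewer. The scheme may be nonlinear, may steer its own analytic path, and may call elementary functions, implicit functions and all holonomic functions of rank less than $p$. We exclude only paths on which the distribution does not change and, for odd $p$, paths of symmetric parameter vectors, where a state can indeed be saved. If there are $q$ distinct values, of which $m\geq2$ have odd multiplicity, the sharp bound under the corresponding restrictions is $m+1$, although a ray from the origin requires $q+1$. The main step compares the differential Galois group on an arbitrary algebraic curve with the group on a ray.
\end{abstract}

\section{Introduction}

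Consider the Bingham distribution on the unit sphere $S^{p-1}\subset\RR^p$, and suppose that its parameter $\theta\in\RR^p$ takes the distinct values $\phi_1,\ldots,\phi_q$ with multiplicities $d_1,\ldots,d_q$. Its normalising constant
\begin{align*}
 C(\phi)=\int_{S^{p-1}}e^{\sum_{i=1}^p\theta_ix_i^2}\,\dd x
\end{align*}
is an entire function of $\phi$. We write $G$ for the gradient of $C$, $\eta=G/C$ for the expectation parameter, and $m$ for the number of odd $d_i$. In the generic case $m=q=p$.

\cite{SeiKume} derive a linear Pfaffian system of rank $q$ for $G$. Following the holonomic gradient (HG) method of \cite{hgd}, they evaluate $C$ by integrating this system along a path. Counting time, the resulting ordinary differential equation (ODE) has $q+1$ states. Their paper also suggests two ways of doing better. The equation need not be linear, as their logarithmic version shows. Moreover the path is free, and their continuous-time descent algorithm generates its own path.

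We determine how many states these freedoms can save. Assume that $m\geq2$ and that the values of odd multiplicity do not all move by a common shift. If $m$ is odd, assume also that they do not stay symmetric about their mean. We prove that on every such analytic path an exact scheme needs
\begin{align*}
 q+1\ \text{states for }G,\qquad q\ \text{states for }\eta,\qquad m+1\ \text{states for }C,
\end{align*}
even if all holonomic functions of rank less than $m$ are available at no cost. Each bound is attained. In the generic case the HG algorithm is therefore optimal. When even multiplicities occur the path does matter, since $C$ still needs $q+1$ states on a ray.

Earlier work concerns fixed systems. \cite{Koyama} prove that the Fisher--Bingham system has holonomic rank $2p$, which is a statement about a linear system on the whole parameter space. On a ray, the Bingham system is a Fourier transform of a rank one connection. Its differential Galois group can be found by the methods of \cite{Katz} and \cite{BH}, and we claim no novelty for that step. \cite{Singer} uses the Galois group to decide whether a linear equation reduces to equations of second order. \cite{JaouiKirby} exclude implicit elementary formulas for, among others, Bessel functions, which correspond to $p=2$.

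The closest result for arbitrary paths is the Ax--Schanuel theorem of \cite{BCFN}. It bounds transcendence degrees along analytic curves that lie in no special subvariety, meaning a subvariety on which the Galois group drops. It does not say where these subvarieties are, and they are exactly where one would look for a good path. Our main step shows that, for the Bingham system, the group on a ray normalises the identity component of the group on any algebraic curve through the same point. This leaves no room for unexpected special curves.

Section 2 recalls the Pfaffian equation and states the lower bounds. Section 3 treats the Galois group, and Section 4 proves the bounds. Schemes attaining them are constructed in Section 5, and Section 6 discusses their scope. The calculation on a ray is given in the Appendix.

\section{Differential schemes for the Bingham distribution}

We assume $m\geq2$ throughout, and put $J=\{i\mid d_i\text{ is odd}\}$.

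\subsection{Review of the Pfaffian equation}

Let $U$ be the set of points of $\CC^q$ with distinct coordinates, and let $e_1,\ldots,e_q$ be the standard basis. The equations of \citet[Section 3.2]{SeiKume} say that $C=1^{\top}G$ and that $y=G$ solves
\begin{align}
 \dd y=\Bigl(\diag(\dd\phi)+\sum_{i<j}B_{ij}\,\dd\log(\phi_i-\phi_j)\Bigr)y
 =:\sum_{i=1}^qA_i(\phi)y\,\dd\phi_i
 \label{eq:Pfaffian}
\end{align}
on $U$, where $B_{ij}y=\frac12(d_jy_i-d_iy_j)(e_j-e_i)$. With $d=(d_1,\ldots,d_q)^{\top}$ we have
\begin{align*}
 B:=\sum_{i<j}B_{ij}=\tfrac12\,d\,1^{\top}-\tfrac p2\,I.
\end{align*}
The system is integrable, as one checks from $B_{ij}d=0$ and $1^{\top}B_{ij}=0$. Let $V$ be its $q$-dimensional solution space on a small ball in $U$, and write $v\in V$ for the solution $G$.

Each even multiplicity gives an elementary solution. For $j\notin J$ put
\begin{align*}
 \rho_j(\phi)=\Res_{t=\phi_j}\ e^t\prod_{i=1}^q(t-\phi_i)^{-d_i/2}.
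\end{align*}
Integration by parts gives $\sum_i\partial_i\rho_j=\rho_j$, and partial fractions then show that the gradient of $\rho_j$ solves (\ref{eq:Pfaffian}). This gradient is the product of $e^{\phi_j}$, the square root of a rational function, and a rational vector. For $a\in U$, the function $\rho_j(\lambda a)$ is $\lambda^{1-p/2}e^{\lambda a_j}$ times a nonzero polynomial in $\lambda$. Hence the $\rho_j$ are linearly independent on each ray, and their gradients span a subspace $E\subset V$ of dimension $q-m$.

\subsection{Schemes and paths}

For $r\geq1$, let $\cF_r$ be the smallest class of holomorphic germs, in any number of variables, with the following properties.
\begin{enumerate}
 \item It contains the complex polynomials.
 \item It contains the components of all solutions of integrable Pfaffian systems of rank at most $r$ with rational coefficients, at points where the coefficients are regular.
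 \item It is closed under composition and under solving systems of equations by the implicit function theorem.
\end{enumerate}
By induction, $\cF_r$ is closed under partial differentiation. The class $\cF_1$ contains the elementary functions, and $\cF_2$ contains the Bessel, Kummer and Gauss hypergeometric functions. The class $\cF_r$ contains every Bingham constant with at most $r$ distinct parameter values.

A {\em path} is a real analytic map $\tau\mapsto\phi(\tau)$ from an interval to $U\cap\RR^q$. Let $f$ be one of $C$, $G$ and $\eta$. A {\em scheme over $\cF_r$ with $n$ states computes $f$ along the path} if, near some time $\tau_0$, there is a holomorphic function $z(\tau)\in\CC^n$ such that
\begin{align*}
 \frac{\dd z}{\dd\tau}=F(z),\qquad \bigl(\phi(\tau),f(\phi(\tau))\bigr)=h(z(\tau)),
\end{align*}
where the components of $F$ and $h$ belong to $\cF_r$. Thus the scheme reports its position and the value there. Time counts as a state if it is used. The functions $F$ and $h$ and the initial value may be tailored to the path.

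A path is {\em moving} if $\phi_i-\phi_j$ is nonconstant for some $i,j\in J$. In the generic case this says only that the distribution changes. A point $a\in U$ is {\em symmetric} if the set $\{a_i\mid i\in J\}$ is invariant under $t\mapsto2c-t$ for some centre $c$. It is {\em exceptional} if it is symmetric and $m$ is odd. A path is {\em ordinary} if at least one of its points, for example its target, is not exceptional. By analyticity, the exceptional times of an ordinary path are isolated.

\begin{theorem}\label{thm:main}
 Let $m\geq2$ and consider a moving path. Put $r=m-1$ if the path is ordinary and $r=m-2$ otherwise. A scheme over $\cF_r$ with $n$ states along this path satisfies the following.
 \begin{itemize}
  \item[(a)] If it computes $\eta$, then $n\geq q$.
  \item[(b)] If it computes $G$, then $n\geq q+1$ if the path is ordinary, and $n\geq q$ otherwise.
  \item[(c)] If it computes $C$ and the path is ordinary, then $n\geq m+1$. If in addition the path lies on a ray from the origin, then $n\geq q+1$.
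 \end{itemize}
\end{theorem}

A closed formula is a scheme with the single state $z=\tau$. So there is no ordinary moving path on which both $\phi(\tau)$ and $C(\phi(\tau))$ belong to $\cF_{m-1}$. The exceptional points cannot be ignored here.

\begin{example}
 Let $p=q=3$. The power series of $C$ and the classical formula for a product of Bessel functions give
 \begin{align*}
  C(-\tau,0,\tau)=4\pi\,{}_1F_2\bigl(\tfrac12;\tfrac34,\tfrac54;\tfrac{\tau^2}{4}\bigr)
  =\sqrt2\,\pi^2\,I_{1/4}(\tau/2)\,I_{-1/4}(\tau/2).
 \end{align*}
 By Theorem~\ref{thm:main}, a formula in $\cF_2$ can exist on a moving path only if the three parameter values stay equally spaced.
 \qed
\end{example}

\section{Galois group of the Pfaffian equation}

We use standard differential Galois theory as in \cite{vdPS}. The identity component of an algebraic group $\Gamma$ is denoted by $\Gamma^{\circ}$. A {\em construction} on $V$ is a direct sum of tensor products of copies of $V$ and its dual. By Chevalley's theorem, every algebraic subgroup of $GL(V)$ is the stabiliser of a line in some construction.

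\subsection{Radial case}

On the ray $\phi=\lambda a$, equation (\ref{eq:Pfaffian}) becomes
\begin{align}
 \frac{\dd y}{\dd\lambda}=\Bigl(\diag(a)+\frac B\lambda\Bigr)y.
 \label{eq:ray}
\end{align}
Let $\Gamma_a\subset GL(V)$ be its Galois group over $\CC(\lambda)$, with base point $\lambda=1$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:ray}
 Let $a\in U$.
 \begin{itemize}
  \item[(i)] We have $v\notin E$, and every proper $\Gamma_a$-stable subspace of $V$ lies in $E$.
  \item[(ii)] The group $\Gamma_a$ contains the group $P_a$ of all $g\in GL(V)$ that fix $E$ pointwise and induce an element of $S_a$ on $V/E$. Here $S_a=SL(V/E)$ if $a$ is not symmetric. Otherwise $S_a$ is the symplectic group ($m$ even) or the special orthogonal group ($m$ odd) of a nondegenerate form $Q$ on $V/E$.
  \item[(iii)] If $a$ is exceptional, then $Q(v,v)\neq0$. If moreover its centre is $0$, then $\Gamma_a$ preserves $Q$.
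 \end{itemize}
\end{lemma}

Let $\fp$ and $\fs$ be the Lie algebras of $P_a$ and $S_a$. Then $\fp=\Hom(V/E,E)\rtimes\fs$, where $\fs$ is simple and acts irreducibly on $V/E$. We record three consequences.
\begin{itemize}
 \item[(P1)] An ideal of $\fp$ with nonzero image in $\fs$ equals $\fp$. Indeed it maps onto $\fs$, and its brackets with $\Hom(V/E,E)$ span that space. In particular $[\fp,\fp]=\fp$.
 \item[(P2)] If $a$ is not exceptional, then $\fp w=V$ for every $w\notin E$. If $a$ is exceptional, then $\fp v$ is the hyperplane $Q(v,\cdot)=0$, which does not contain $v$.
 \item[(P3)] A nontrivial representation of $\fs$ has dimension at least $m$ if $a$ is not exceptional, and at least $m-1$ otherwise. The difference is caused by $\mathfrak{so}_3$ and $\mathfrak{so}_5$.
\end{itemize}

\subsection{General algebraic case}

Let $X$ be a compact connected Riemann surface. Meromorphic objects on $X$ are called rational. We call an integrable system {\em scalable} if it has the form
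\begin{align}
 \dd_Xy=(\lambda\,\dd\Phi+R)y,\qquad
 \partial_\lambda y=(\Phi+B/\lambda)y.
 \label{eq:scalable}
\end{align}
Here $\Phi$ is a diagonal matrix of rational functions on $X$, $R$ is a matrix of rational one-forms with at most simple poles, and $B$ is any constant matrix. For a rational map $\phi$ from $X$ to $U$, the pull-back of (\ref{eq:Pfaffian}) by $(x,\lambda)\mapsto\lambda\phi(x)$ is scalable. Direct sums, tensor products, duals and pull-backs to finite covers of scalable systems are scalable.

Fix a point $x_0$ at which $\Phi$ and $R$ are holomorphic. Two groups act on the solutions of (\ref{eq:scalable}) near $(x_0,1)$. The {\em curve group} $\Gamma_X$ is the Galois group over $\CC(X)$ of the first equation at $\lambda=1$. The {\em ray group} is the Galois group over $\CC(\lambda)$ of the second equation at $x=x_0$.

\begin{lemma}\label{lem:rational}
 For a scalable system, the space $V_0$ of solutions $y$ such that $y(\cdot,1)$ is rational on $X$ is stable under the ray group.
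\end{lemma}

\begin{proof}
 Let $y=\sum_{k\geq0}y_k(x)(\lambda-1)^k$ belong to $V_0$. By the second equation, every $y_k$ is rational. We first bound the poles of $y_k$ independently of $k$.

 Take a local coordinate $t$ centred at a point of $X$. Put $D=t\,\dd\Phi/\dd t$ and $R=R_0(t)\,\dd t/t$, so that $R_0$ is holomorphic. The first equation gives
 \begin{align}
  t\frac{\dd y_k}{\dd t}-Dy_k-R_0y_k=Dy_{k-1},\qquad y_{-1}=0.
  \label{eq:recursion}
 \end{align}
 Call an index $i$ polar if $D_{ii}$ has a pole. For the other indices $D_{ii}(0)=0$. For a vector $w$, let $\mu(w)$ be the largest pole order among the $D_{ii}w_i$ with $i$ polar and the $w_i$ with $i$ nonpolar. Let $R_*$ be the principal submatrix of $R_0(0)$ on the nonpolar indices. Choose an integer $N\geq0$ such that no integer less than $-N$ is an eigenvalue of $R_*$.

 Suppose that $\mu(y_{k-1})\leq N$ but $\mu:=\mu(y_k)>N$. The right-hand side of (\ref{eq:recursion}) and the polar components of $y_k$ have pole order less than $\mu$. Let $c$ be the coefficient of $t^{-\mu}$ in the nonpolar components. The nonpolar rows of (\ref{eq:recursion}) give $(\mu+R_*)c=0$, so $c=0$. Hence all components of $y_k$ have pole order less than $\mu$. By the polar rows, so does every $D_{ii}(y_k)_i$. This contradicts the definition of $\mu$. By induction, $\mu(y_k)\leq N$ for all $k$.

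 Away from the poles of $\Phi$ and $R$ we may take $N=0$. Thus all $y_k$ lie in one finite-dimensional space $\mathcal L$ of rational vectors holomorphic at $x_0$, which does not depend on $y$. It follows that $V_0\subset\mathcal K\otimes\mathcal L$, where $\mathcal K$ is the field of meromorphic germs at $\lambda=1$.

 For a vector in $\mathcal L$, the first equation of (\ref{eq:scalable}) is a finite system of linear equations with coefficients in $\CC[\lambda]$. Let $\mathcal H\subset\CC(\lambda)\otimes\mathcal L$ be its solution space. The kernel at $\lambda=1$ has dimension $\dim V_0$, so $\dim\mathcal H\leq\dim V_0$ by semicontinuity of rank. On the other hand $V_0\subset\mathcal K\mathcal H$, and independent solutions of (\ref{eq:scalable}) are independent at every point. Therefore $\mathcal KV_0=\mathcal K\mathcal H$.

 Now evaluate at $x_0$. A solution $y$ belongs to $V_0$ if and only if $y(x_0,\cdot)$ lies in the $\mathcal K$-span of $\mathcal H|_{x=x_0}$. This condition consists of linear equations over $\CC(\lambda)$, so the ray group preserves it.
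\end{proof}

\begin{theorem}\label{thm:normal}
 For every scalable system, the ray group normalises $\Gamma_X^{\circ}$.
\end{theorem}

\begin{proof}
 Call the line spanned by a solution $y\neq0$ algebraic if the ratios of the components of $y(\cdot,1)$ are algebraic over $\CC(X)$. By the Galois correspondence, this means that the line is $\Gamma_X^{\circ}$-stable. We claim that every element $g$ of the ray group maps algebraic lines to algebraic lines.

 After replacing $X$ by a finite cover, we can write $y(\cdot,1)=hw$, where $w$ is a rational vector and $h$ is a component of $y(\cdot,1)$ with $h(x_0)\neq0$. The form $\alpha=\dd h/h$ is rational by (\ref{eq:scalable}), and holomorphic at $x_0$. We remove $h$ by taking a norm down to the projective line.

 By the Riemann--Roch theorem there is a nonconstant map $\pi:X\to\mathbb P^1$ with $\pi^{-1}(0)=\{x_0\}$. Let $\kappa:\tilde X\to X$ be its Galois closure, and let $\tilde x_0$ lie over $x_0$. Let $\pi_1,\ldots,\pi_l:\tilde X\to X$ be the composites of $\kappa$ with the automorphisms of $\tilde X$ over $\mathbb P^1$. Each of them sends $\tilde x_0$ to $x_0$. The form $\sum_k\pi_k^*\alpha$ is invariant, so it is pulled back from $\mathbb P^1$. Partial fractions give
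 \begin{align*}
  \sum_{k=1}^l\pi_k^*\alpha=\dd\psi+\beta,
 \end{align*}
 where $\psi$ is a rational function and $\beta$ has at most simple poles. Both are holomorphic at $\tilde x_0$, and we take $\psi(\tilde x_0)=0$. For any solution $y'$ of (\ref{eq:scalable}) put
 \begin{align*}
  \mathcal N(y')(x,\lambda)=\exp\Bigl(-\lambda\psi(x)-\int_{\tilde x_0}^x\beta\Bigr)\bigotimes_{k=1}^ly'(\pi_k(x),\lambda).
 \end{align*}
 This solves a scalable system on $\tilde X$, namely the tensor product of the pull-backs with $\psi I$ subtracted from its $\Phi$ and $\beta I$ from its $R$.

 At $\tilde x_0$, the second equation of the new system is the $l$-th tensor power of the old one at $x_0$. Hence the new ray group contains $g^{\otimes l}$, which sends $\mathcal N(y)$ to $\mathcal N(gy)$. By construction $\mathcal N(y)(\cdot,1)$ is a constant multiple of $\bigotimes_kw\circ\pi_k$, so it is rational. By Lemma~\ref{lem:rational}, $\mathcal N(gy)(\cdot,1)$ is rational as well. The ratios of components of one factor of a nonzero pure tensor are ratios of components of the tensor. So the line of $gy$ is algebraic, as claimed.

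 Finally, write $\Gamma_X^{\circ}$ as the stabiliser of a line $\ell$ in a construction, and apply the claim to that construction. Then $\Gamma_X^{\circ}$ stabilises $g\ell$, so $\Gamma_X^{\circ}\subset g\Gamma_X^{\circ}g^{-1}$. The same holds for $g^{-1}$, which gives equality.
\end{proof}

\begin{corollary}\label{cor:curve}
 Let $\phi_1,\ldots,\phi_q$ be rational functions on $X$ with $a=\phi(x_0)\in U$. If $\phi_i-\phi_j$ is nonconstant for some $i,j\in J$, then the Galois group $\Gamma_X$ of the pull-back of (\ref{eq:Pfaffian}) contains $P_a$.
\end{corollary}

\begin{proof}
 The Lie algebra $\fg$ of $\Gamma_X$ acts diagonally on $E$ in the basis given by the $\rho_k$. Let $\bar\fg$ be its image in $\gl(V/E)$. We first show that $\bar\fg$ does not consist of scalars.

 At a pole of $\phi_i-\phi_j$ the system reads $t\,\dd y/\dd t=(D+R_0)y$, in the notation of (\ref{eq:recursion}). Its formal exponential factors are the exponentials of the polar parts of $\phi_1,\ldots,\phi_q$. This is clear if $D-D_{11}I$ has no pole. If it has a pole of order $k$, the formal splitting lemma gives a gauge transformation $I+O(t^k)$ that separates the distinct entries of its leading coefficient. The new matrix is block diagonal and again equals $D$ plus a power series, so induction on the size applies.

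 The subspace $E$ accounts for the factors with indices outside $J$. The quotient therefore has the two different factors with indices $i$ and $j$, and its endomorphism system is irregular. If $\bar\fg$ were scalar, all solutions of that system would be algebraic, which is impossible.

 By Theorem~\ref{thm:normal} and Lemma~\ref{lem:ray}, $P_a$ normalises $\fg$. Under $S_a$ we have $\gl(V/E)=\CC\oplus\fs\oplus\mathfrak m$. Here $\mathfrak m$ is zero or is the space of traceless $Q$-self-adjoint maps. If $\mathfrak m\neq0$, it is irreducible, it is not isomorphic to $\CC$ or $\fs$, and $[\mathfrak m,\mathfrak m]=\fs$. So the nonscalar $S_a$-stable Lie algebra $\bar\fg$ contains $\fs$. Brackets of elements of $\fg$ lying over $\fs$ vanish on $E$, and hence belong to $\fp$. Thus $\fg\cap\fp$ is an ideal of $\fp$ that maps onto $\fs$. It equals $\fp$ by (P1), and $P_a$ is connected.
\end{proof}

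\section{Lower bounds along analytic paths}

We now pass from algebraic curves to analytic paths. The argument adapts the method of \cite{Ax}, with the connection form used as in \cite{BCFN}. Testing implicit definitions by abstract derivations is an idea from \cite{Wilkie}.

\subsection{Derivations}

Fix a moving path, a time $\tau_0$, and $r$ as in Theorem~\ref{thm:main}. Let $\cM$ be the field of meromorphic germs at $\tau_0$. Let $\cD$ be the $\cM$-vector space of all $\CC$-linear derivations of $\cM$, with no continuity required. It contains $\partial=\dd/\dd\tau$.

Choose a basis of $V$ near $\phi(\tau_0)$, and let $Y$ be the corresponding fundamental matrix. We evaluate it along the path and define the $\cM$-linear map
\begin{align*}
 \omega(\delta)=Y^{-1}\Bigl(\delta Y-\sum_i(\delta\phi_i)A_i(\phi)Y\Bigr)\in\cM\otimes\gl(V),\qquad\delta\in\cD.
\end{align*}
Then $\omega(\partial)=0$. Expanding $[\delta,\epsilon]Y$ and using integrability gives
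\begin{align}
 \omega([\delta,\epsilon])=\delta\omega(\epsilon)-\epsilon\omega(\delta)+[\omega(\delta),\omega(\epsilon)].
 \label{eq:MC}
\end{align}

A {\em call} is a matrix $Z(\zeta(\tau))$, where $Z$ is a fundamental matrix of a system in item 2 of the definition of $\cF_r$, and $\zeta$ is a vector of holomorphic germs. Each call has its own map, defined like $\omega$ and with the same two properties. We say that $\delta$ {\em respects} the call if this map vanishes at $\delta$. Given $f\in\cF_r$ and $\zeta$, there are finitely many calls such that every $\delta$ respecting them satisfies the chain rule
\begin{align}
 \delta\bigl(f(\zeta)\bigr)=\sum_i(\partial_if)(\zeta)\,\delta\zeta_i.
 \label{eq:chain}
\end{align}
This follows by induction on the construction of $f$. For an implicit function, apply $\delta$ to the defining equations and invert the Jacobian.

\begin{lemma}\label{lem:Ax}
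 Given finitely many calls, there is a point $a$ on the path with the following property. For every $\xi$ in the Lie algebra $\fp$ of $P_a$, some $\delta\in\cD$ respects all the calls and has $\omega(\delta)=\xi$. If the path is ordinary, $a$ can be taken not to be exceptional.
\end{lemma}

\begin{proof}
 Combine $\omega$ with the maps of the calls to get $\tilde\omega:\cD\to\cM\otimes(\gl(V)\oplus\mathfrak n)$, where $\mathfrak n$ is a direct sum of algebras $\gl_k$ with $k\leq r$. By (\ref{eq:MC}) we have $\partial\tilde\omega(\delta)=\tilde\omega([\partial,\delta])$. So the image of $\tilde\omega$ is stable under $\partial$, and its reduced echelon basis is constant. The image is therefore $\cM\otimes\fk$ for a complex subspace $\fk$. Applying (\ref{eq:MC}) to derivations with constant images shows that $\fk$ is a Lie algebra. Let $\fk_0$ be its projection to $\gl(V)$.

 We first prove that $\fp\subset\fk_0$ for a suitable $a$. Let $K$ be the smallest algebraic subgroup of $GL(V)$ whose Lie algebra contains $\fk_0$. It is the stabiliser of a line $\CC b$ in a construction $T$. Let $y$ be the vector $T(Y)b$ divided by one of its nonzero components. Since $\omega$ takes values in $\cM\otimes\fk_0$,
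 \begin{align}
  \delta y\equiv\sum_i(\delta\phi_i)\,T_*(A_i(\phi))\,y\pmod{\cM y},\qquad\delta\in\cD,
  \label{eq:horizontal}
 \end{align}
 where $T_*$ is the induced representation of the Lie algebra.

 Let $\Sigma$ be the Zariski closure of the curve $(\phi(\tau),y(\tau))$. It is irreducible, with function field $\CC(\phi,y)\subset\cM$. Every derivation of this field extends to $\cM$, so (\ref{eq:horizontal}) holds for all rational vector fields on $\Sigma$. In other words, the line $\CC y$ is horizontal on the smooth part of $\Sigma$ over $U$.

 Choose $\tau_1$ near $\tau_0$ such that $x_0=(\phi(\tau_1),y(\tau_1))$ is a smooth point of $\Sigma$, and such that $\partial\phi_i\neq\partial\phi_j$ at $\tau_1$ for some $i,j\in J$. If the path is ordinary, require also that $a=\phi(\tau_1)$ is not exceptional. These conditions exclude only isolated times. A suitable linear section of $\Sigma$ contains an algebraic curve that is smooth at $x_0$ and tangent there to $(\phi(\tau),y(\tau))$. Let $X$ be its smooth compact model. On $X$, the horizontal lines $\CC y$ and $\CC\,T(Y(\phi))b$ agree at $x_0$, and hence near $x_0$. The first is rational, so $\Gamma_X$ stabilises $\CC b$. Corollary~\ref{cor:curve} gives $P_a\subset\Gamma_X\subset K$. A linear Lie algebra and its algebraic hull have the same derived algebra \citep[Corollary 7.9]{Borel}. Therefore $\fp=[\fp,\fp]\subset[\fk_0,\fk_0]\subset\fk_0$.

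 It follows that $\mathfrak i=\{\xi\in\fp\mid(\xi,0)\in\fk\}$ is an ideal of $\fp$. The subalgebra $\{\nu\in\mathfrak n\mid(\xi,\nu)\in\fk\text{ for some }\xi\in\fp\}$ maps onto $\fp/\mathfrak i$. If $\mathfrak i\neq\fp$, it maps onto $\fs$ by (P1). By Levi's theorem $\fs$ then embeds in $\mathfrak n$, and so has a nontrivial representation of dimension at most $r$. This contradicts (P3). Hence $\mathfrak i=\fp$.
\end{proof}

\subsection{Counting the states}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
 The outputs $(\phi,f)$ of the scheme and their first $q$ derivatives in $\tau$ are functions of $z$ in $\cF_r$. Take finitely many calls that ensure (\ref{eq:chain}) for these functions. Apply Lemma~\ref{lem:Ax}, and choose one derivation for each element of a basis of $\fp$. Together with $\partial$, these span an $\cM$-space of dimension $\dim\fp+1$, on which $\omega$ has kernel $\cM\partial$.

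 Let $\cD_1$ be the subspace that annihilates $z_1,\ldots,z_n$. Its dimension is at least $\dim\fp+1-n$. Every $\delta\in\cD_1$ annihilates the outputs and their first $q$ derivatives. In particular $\delta Y=Y\omega(\delta)$. Also $\omega$ is injective on $\cD_1$, because $\partial\phi\neq0$. Hence, for any subspace $\fh\subset\fp$,
 \begin{align}
  \omega(\cD_1)\subset\cM\otimes\fh\quad\Longrightarrow\quad n\geq1+\dim(\fp/\fh).
  \label{eq:count}
 \end{align}

 For (a), recall that $G=Yv$. If $\delta\eta=0$, then $\delta G\in\cM G$, so $\omega(\delta)v\in\cM v$. We take $\fh=\{\xi\mid\xi v\in\CC v\}$, which has codimension $q-1$ by (P2).

 For (b), we take $\fh=\{\xi\mid\xi v=0\}$. By (P2) its codimension is $q$ if $a$ is not exceptional, and $q-1$ otherwise.

 For (c), let $W$ be the space of $w\in V$ such that $1^{\top}Yw$ vanishes along the path, and put $W'=W+\CC v$. We have $v\notin W$ since $C>0$. By (\ref{eq:Pfaffian}), $\partial^k(1^{\top}Y)=\ell_kY$, where the row $\ell_k$ is rational in $\phi$ and its first $k$ derivatives. By the Wronskian criterion, the common kernel of the rows $\ell_kY$ with $0\leq k<q$ is $\cM\otimes W$. For $w\in W'$, the function $\ell_kYw$ is a constant multiple of $\partial^kC$. Applying $\delta\in\cD_1$ to it gives $\ell_kY\omega(\delta)w=0$. So (\ref{eq:count}) applies with
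 \begin{align*}
  \fh=\{\xi\in\fp\mid\xi W'\subset W\}.
 \end{align*}
 To bound its codimension, consider the linear map
 \begin{align*}
  \bigl(W'/(W'\cap E)\bigr)\otimes(V/W)^*\longrightarrow(\fp/\fh)^*,\qquad
  w\otimes\mu\longmapsto\bigl(\xi\mapsto\mu(\xi w)\bigr).
 \end{align*}
 Both factors are nonzero, and by (P2) the kernel contains no nonzero pure tensor. The projectivised kernel thus misses the Segre variety. So the rank is at least the sum of the dimensions of the two factors minus one; this is Hopf's lemma. With $k=\dim(W'\cap E)$ we obtain
 \begin{align*}
  \dim(\fp/\fh)\geq(\dim W+1-k)+(q-\dim W)-1=q-k\geq m.
 \end{align*}
 This proves $n\geq m+1$.

 If the path lies on a ray, then $W$ is $\Gamma_a$-stable, so $W\subset E$ by Lemma~\ref{lem:ray}. The $\rho_j$ are independent on the ray, so $W=0$. Then $k=0$ and $n\geq q+1$.
\end{proof}

\section{Schemes attaining the bounds}

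\subsection{The HG method}

\begin{theorem}\label{thm:sharp}
 Let $m\geq2$. The following schemes exist over $\cF_1$.
 \begin{itemize}
  \item[(a)] Along any segment in $U\cap\RR^q$, $\eta$ is computed with $q$ states, and $G$ and $C$ with $q+1$ states.
  \item[(b)] Along the ray through a real exceptional point, $G$ is computed with $q$ states.
  \item[(c)] Every nonempty open subset of $U\cap\RR^q$ contains an ordinary moving path along which $C$ is computed with $m+1$ states.
 \end{itemize}
\end{theorem}

\begin{proof}
 The schemes in (a) are those of \cite{SeiKume}. For $G$ the state is $(\tau,G)$. For $\eta$ it is $(\tau,\eta_1,\ldots,\eta_{q-1})$, using $1^{\top}\eta=1$ and
 \begin{align}
  \partial_i\eta=A_i(\phi)\eta-\eta_i\eta.
  \label{eq:eta}
 \end{align}

 For (b), let $a$ have centre $c$. Multiplication by $e^{-c\lambda}$ reduces (\ref{eq:ray}) to the case of centre $0$. By Lemma~\ref{lem:ray}(iii) and the Galois correspondence, there is a rational matrix $\hat Q(\lambda)$, regular for $\lambda\neq0$, such that
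 \begin{align*}
  e^{-2c\lambda}\,G(\lambda a)^{\top}\hat Q(\lambda)\,G(\lambda a)
 \end{align*}
 is a nonzero constant. By Euler's identity, the derivative of this expression with respect to some $G_i$ is nonzero. That component can be eliminated by the implicit function theorem.

 For (c), fix distinct $i,k\in J$, and let $E(\phi)\subset\CC^q$ be the space of values at $\phi$ of the solutions in $E$. We claim that $e_i-e_k$ cannot lie in $E(\phi)+\CC G(\phi)$ throughout an interval of a ray $\phi=\lambda a$. These spaces form a bundle of rank $q-m+1<q$ which is stable under $\dd/\dd\lambda-\diag(a)-B/\lambda$. If it contained $e_i-e_k$, then applying this operator would show in turn that it contains $a_ie_i-a_ke_k$, $e_i$, $d$, and every $\diag(a)^ld$. The last vectors span $\CC^q$ by the Vandermonde determinant. This proves the claim.

 After multiplication by constants, the $\rho_j$ are locally real on $\RR^q$. By the claim, the given open set contains a point $a$ that is not exceptional and admits a real vector $b$ orthogonal to $E(a)$ and $G(a)$ with $b_i\neq b_k$. Near $a$, put
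 \begin{align*}
  \Lambda=\{\phi\mid\rho_j(\phi)=\rho_j(a)\ \text{for all }j\notin J\}.
 \end{align*}
 This is a manifold of dimension $m$, because the gradients of the $\rho_j$ are independent. Choose real linear functions $\sigma_1,\ldots,\sigma_m$ as coordinates on $\Lambda$, with $\partial\phi/\partial\sigma_1=b$ at $a$. The parametrisation $\phi(\sigma)$ belongs to $\cF_1$.

 Let $\Pi(\sigma)$ be the transposed Jacobian of $\phi(\sigma)$, so that $g=\Pi G$ is the gradient of $C(\phi(\sigma))$. The kernel of $\Pi$ is $E(\phi)$, which is spanned by solutions of (\ref{eq:Pfaffian}). Hence the matrix $\partial\Pi/\partial\sigma_l+\Pi\sum_jA_j\,\partial\phi_j/\partial\sigma_l$ vanishes on this kernel. It therefore equals $\tilde A_l\Pi$ for an $m\times m$ matrix $\tilde A_l(\sigma)$ with entries in $\cF_1$, and
 \begin{align}
  \frac{\partial g}{\partial\sigma_l}=\tilde A_l(\sigma)g,\qquad l=1,\ldots,m.
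  \label{eq:reduced}
 \end{align}
 At $a$ we have $g_1=0$, and $g\neq0$ because $v\notin E$. So we may assume $g_2\neq0$. Define the path by
 \begin{align*}
  \frac{\dd\sigma_1}{\dd\tau}=1,\qquad\frac{\dd\sigma_2}{\dd\tau}=-\frac{g_1}{g_2},
 \end{align*}
 with the other coordinates fixed. By (\ref{eq:reduced}), $\sigma_1$, $\sigma_2$ and the $m-1$ ratios $g_l/g_2$ with $l\neq2$ satisfy a closed system. It has $m+1$ states and determines $\phi$, while $C$ is constant along the path. The path passes through $a$ with velocity $b$, so it is ordinary and moving.
\end{proof}

The scheme in (c) traces a level curve of $C$. With the $m+2$ states $(\tau,g,C)$, equation (\ref{eq:reduced}) follows $C$ along any short segment in the coordinates $\sigma$. Neither count depends on the number of even multiplicities.

\subsection{The HGD method}

The continuous-time holonomic gradient descent (HGD) algorithm of \cite{SeiKume}, normalised by $\phi_q=0$, has the $2q$ states $(\tau,\phi_1,\ldots,\phi_{q-1},G)$. They observe that along its trajectory
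\begin{align*}
 \eta(\tau)=(1-\tau)\eta(0)+\tau s,
\end{align*}
where $s$ is the sufficient statistic for $\phi$. By (\ref{eq:eta}), the Fisher information $\mathcal I=(\partial_i\eta_j)_{i,j<q}$ is a rational function of $(\phi,\eta)$. As long as it stays in $U$, the same trajectory therefore solves
\begin{align*}
 \frac{\dd}{\dd\tau}(\phi_i)_{i<q}=\mathcal I(\phi,\eta(\tau))^{-1}\,(s_i-\eta_i(0))_{i<q}.
\end{align*}
This scheme has $q$ states and does not carry the normalising constant. By Theorem~\ref{thm:main}(a), no scheme over $\cF_r$ that reports the estimate and its fitted moments along a moving path has fewer.

\section{Discussion}

For generic multiplicities, and targets that are not exceptional, the number of states in the HG algorithm cannot be lowered by a change of path, a nonlinear change of variables, or the use of Bingham constants of lower dimension. The exponential factor in the integrand is essential to the proof, because it makes the ray group large. For hyperelliptic integrals, which lack this factor, hidden special curves do exist. For example, the rank four system in genus two splits along Teichm\"uller curves \citep{McMullen}.

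The bounds count states of exact schemes that move through the parameter space. They do not measure arithmetic cost, and they do not apply to approximations or to quadrature at a fixed parameter. We have not treated $m\leq1$, which includes the complex Bingham distribution, nor schemes for $C$ alone on paths that are not ordinary. The manifolds $\Lambda$ are local, and we do not claim that they join a given target to a point where initial values are cheap.

\appendix

\section*{Appendix}

\section{The group on a ray}

We prove Lemma~\ref{lem:ray} by the Fourier transform method of \cite{Katz}. The vector $H=\lambda^{p/2}y$ satisfies
\begin{align}
 \frac{\dd H_i}{\dd\lambda}=a_iH_i+\frac{d_i}{2\lambda}\sum_jH_j.
 \label{eq:H}
\end{align}
Its Galois group $\Gamma$ agrees with $\Gamma_a$ up to the scalars $\pm1$, so we may work with $\Gamma$.

\medskip\noindent{\em Stable subspaces.}
Let $u=\prod_i(t-a_i)^{-d_i/2}$ and $M=\CC[t,\prod_i(t-a_i)^{-1}]\,u$. Let $\lambda$ act on $M$ as $-\dd/\dd t$, and let $\partial_\lambda$ act as multiplication by $t$. Nonzero elements of $M$ are branched, so $M$ embeds in the differential module $\hat M=\CC(\lambda)\otimes_{\CC[\lambda]}M$.

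The elements $u_i=d_iu/(2(t-a_i))$ satisfy $\sum_iu_i=\lambda u$ and (\ref{eq:H}). They are independent over $\CC(\lambda)$. Indeed, in a polynomial combination, a term $c_i(\lambda)u_i$ with $c_i$ of maximal degree is more singular at $a_i$ than all other terms. So they span the module $M_1$ of (\ref{eq:H}), and solutions are homomorphisms from $M_1$ to germs at $\lambda=1$.

Put $f=\prod_{i\in J}(t-a_i)$ and $u_0=\prod_{i\in J}(t-a_i)^{-d_i/2}$. Then $u_0=\chi(t)u\in M_1$, where $\chi$ is a monic polynomial of degree at most $p/2-1$. We claim that every nonzero submodule of $\hat M$ contains $u_0$. The polynomials $h$ such that $hu_0$ lies in the submodule form a nonzero ideal; let $h$ generate it. Considering $f\,(hu_0)'$ shows that $h$ divides $fh'$, so all roots of $h$ are roots of $f$. If $h(a_i)=0$, then $f\,(hu_0)'/((t-a_i)u_0)$ belongs to the ideal. Since $d_i$ is odd, it vanishes at $a_i$ to lower order than $h$, a contradiction. So $h$ is constant, as claimed.

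Thus $u_0$ generates the unique minimal submodule $M_0$ of $M_1$. Dually, the solutions vanishing on $u_0$ form the unique maximal proper stable subspace of $V$. This subspace contains $E$, whose basis corresponds to the maps $w\mapsto\Res_{t=a_j}e^{\lambda t}w$ with $j\notin J$. For $i\in J$, the element $fu_0'/(t-a_i)$ shows that $u_0/(t-a_i)\in M_0$. These $m$ elements are independent by the singularity argument above. Hence $\dim M_0=m$, and the maximal subspace is $E$.

The solution $v$ sends $u_0$ to $\chi(\partial_\lambda)\bigl(\lambda^{p/2-1}C(\lambda a)\bigr)$. Its coefficient of $\lambda^{p/2-1-\deg\chi}$ is nonzero, so $v\notin E$. This proves (i).

\medskip\noindent{\em The group on $V/E$.}
The simple module $M_0$ contains $f^{-1/2}$, which is annihilated by
\begin{align*}
 L=\lambda f(\partial_\lambda)+\tfrac12f'(\partial_\lambda)
 =\tfrac12\bigl(\lambda f(\partial_\lambda)+f(\partial_\lambda)\lambda\bigr).
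\end{align*}
So the image $\Delta$ of $\Gamma$ in $GL(V/E)$ is the Galois group of $L$, and it is irreducible. The exponential factors of $L$ at infinity are $e^{a_i\lambda}$, $i\in J$. Its exponents at $0$ are $0,1,\ldots,m-2$ and $m/2-1$.

Let $\gamma$ be the monodromy at $0$. The leading coefficient of $L$ has a simple zero, so $L$ has $m-1$ independent holomorphic solutions there. Also $\gamma\neq I$, since the last exponent is either not an integer or repeated. Hence $\gamma-I$ has rank one, $\det\gamma=(-1)^m$, and $\operatorname{tr}\gamma=m-1+(-1)^m\neq0$.

The quotient $\Delta/\Delta^{\circ}$ is generated by $\gamma$, because a single-valued algebraic function on $\CC^*$ is rational. By Clifford's theorem, $\Delta^{\circ}$ acts semisimply. Conjugation by $\gamma$ has finite order on the commutant of $\Delta^{\circ}$, and fixes only the scalars. If $\Delta^{\circ}$ were reducible, this commutant would therefore contain $T\neq0$ with $\gamma T=\zeta T\gamma$ and $\zeta\neq1$. The kernel of $T$ is $\Delta$-stable, so $T$ is invertible, which forces $\operatorname{tr}\gamma=0$. Thus $\Delta^{\circ}$ is irreducible, and so is its derived group $S_a$.

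We now use \citet[Proposition 6.4]{BH}. It states that a connected irreducible algebraic subgroup of $SL_m$, normalised by an element $\gamma$ with $\gamma-I$ of rank one, is $SL_m$, or $Sp_m$ with $\det\gamma=1$, or $SO_m$ with $\det\gamma=-1$.

If $S_a$ is symplectic or orthogonal, then $\Delta$ preserves its form up to scalars. So $M_0$ is a rank one twist of its dual, and comparison of exponential factors shows that $a$ is symmetric. Conversely, let $a$ be symmetric. A translation does not change $S_a$, so take the centre to be $0$. Then $f$ is even or odd, and the adjoint of $L$ is $\pm L$. Hence $\Delta$ preserves a nondegenerate bilinear form $Q$, and $S_a$ is as stated in (ii).

If $m$ is odd, then so is $p$, and $\gamma v=-v$. When $\gamma$ preserves $Q$, the image of $v$ is thus orthogonal to the hyperplane fixed by $\gamma$ and lies outside it. So $Q(v,v)\neq0$, which proves (iii).

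\medskip\noindent{\em The unipotent part.}
The derived group $P$ of $\Gamma^{\circ}$ is normal in $\Gamma$, fixes $E$ pointwise and maps onto $S_a$. The kernel of $P\to S_a$ is an $S_a$-stable subspace of $\Hom(V/E,E)$. It therefore equals $\Hom(V/E,E')$ for a subspace $E'\subset E$, which is $\Gamma$-stable by normality. On $V/E'$ the group $P$ acts through $S_a$, so $E/E'$ has a unique $P$-stable complement. By uniqueness this complement is $\Gamma$-stable. Its preimage in $V$ is not contained in $E$, so it equals $V$ by (i). Hence $E'=E$ and $P=P_a$, which proves (ii).
\qed

\end{document}
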